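# Limits of Compression in Global Games with Noisy Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global game with noisy information sharing, each of $n$ agents holds a private signal of a fundamental and a noisy copy of every other agent's signal. Mahdavifar, Beirami, Touri and Shamma showed that, with Gaussian noise and a flat prior, thresholding the posterior mean is never an equilibrium. We determine how far this impossibility extends in the same model. Suppose that each agent retains only $r$ linear measurements of her $n$ signals, and measure distance from equilibrium by worst-case interim regret. For deterministic policies the least regret is exactly $(n-r)/2$, at all positive noise levels. A public coin lowers it to $O(n/\sqrt r)$, which is tight for $r$ up to a small constant fraction of $n$. With private coins, nonadaptive measurements and a fixed ratio of the two noise levels, regret $\epsilon n$ for a small fixed $\epsilon$ takes $\Theta(\min\{n,1+n^3/\tau^2\})$ measurements, where $\tau^2$ is the variance of the communication noise.

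## I. Introduction

Global games describe coordination under uncertainty, as in bank runs, currency attacks and protests. Each agent chooses between a safe action and a risky one, whose payoff rises with participation and falls with an unknown fundamental [1], [2]. In the classical model an agent's information is a single number, and she acts by comparing it with a threshold.

Communication makes this information a vector. Dahleh et al. [3] studied the exact exchange of signals. Touri and Shamma [4] and Mahdavifar, Beirami, Touri and Shamma [5] studied exchange over Gaussian channels. In [5] it is proved that no equilibrium thresholds the posterior mean, and an equilibrium in general threshold policies is constructed for large noise. The simulations in [5] use only the private signal and the sum of the messages, and the possibility is raised that such policies suffice under stronger conditions.

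This leaves a gap between one statistic, which is too few, and all $n$ signals. We close it for linear summaries in the model of [5], using worst-case interim regret.

- Deterministic policies with $r$ linear measurements have optimal regret exactly $(n-r)/2$, for all positive noise variances. Adaptive measurements do not help.
- With a public coin, the optimal regret is of order $n/\sqrt r$, for $r$ up to a small constant fraction of $n$.
- With private coins, nonadaptive measurements and a fixed noise ratio, $\Theta(\min\{n,1+n^3/\tau^2\})$ measurements are necessary and sufficient for regret $\epsilon n$, for small fixed $\epsilon$. At fixed noise levels, private randomization therefore saves at most a constant factor.

The last lower bound is the main technical result. A sample of $r$ messages estimates participation to within about $n/\sqrt r$, so agents who sample independently reach thresholds that differ by this much. They can tolerate the difference only if it is smaller than their uncertainty about each other's posterior means, which is of order $\tau/\sqrt n$. We show that no random linear summary avoids this obstacle.

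The closest result of this kind that we know concerns algorithms. Goldwasser et al. [6], building on Hardt and Woodruff [7], proved that a linear sketch needs $\Omega(n)$ dimensions to return the same norm estimate on independent runs. In our problem agreement is not assumed. It must be derived from incentives, and it holds only up to a tolerance that determines the answer. We borrow the use of Gaussian inputs of varying variance from [7], isotropic rescaling from Barthe [8] and Forster [9], and contagion from [1]. Our deterministic and public-coin constructions adapt the monotone iteration of Van Zandt and Vives [10]. At $r=n$ we recover their existence argument, and we claim no novelty for that endpoint. Related but different questions are treated in [11], on information compression in dynamic games, and [12], on global games with signal sharing over networks.

Section II gives the model and Section III states the results. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

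## II. Problem Setup

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. Agent $i$ chooses $\alpha_i\in\{0,1\}$, where $1$ is the risky action, and receives $\alpha_i(\sum_j\alpha_j-\theta)$. The information structure is that of [5].

**Assumption 1.** The fundamental $\theta$ has the flat prior on $\mathbb R$. Agent $i$ observes $y_i=\theta\mathbf 1+W_i\in\mathbb R^n$, where $W_i(i)=\xi_i$ and $W_i(j)=\xi_j+\zeta_{ji}$ for $j\ne i$. The variables $\xi_j\sim\mathcal N(0,\sigma^2)$ and $\zeta_{ji}\sim\mathcal N(0,\tau^2)$ are independent, and $\sigma,\tau>0$.

Put
$$\rho=\frac{\sigma^2}{\sigma^2+\tau^2},\qquad b=\frac{\rho}{1+(n-1)\rho},\qquad \kappa=1-nb=\frac{b(1-\rho)}{\rho}.$$
Then $\rho/n\le b\le 1/n$, and the posterior mean of $\theta$ given $y_i=y$ is
$$m_i(y)=b\sum_j y(j)+\kappa\, y(i).$$

*Policies and Regret:* A policy is a Borel function $p_i:\mathbb R^n\to[0,1]$ giving the probability of the risky action. It is pure if its values lie in $\{0,1\}$. For a profile $p$, let $P_{ik}(y)=E[p_k(y_k)\mid y_i=y]$. The gain from the risky action and the interim regret are
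$$\Delta_i(y)=1+\sum_{k\ne i}P_{ik}(y)-m_i(y),\qquad R_i=(1-p_i)\Delta_i^++p_i\Delta_i^-.$$
The *regret* of $p$ is $\max_i\operatorname{ess\,sup}_yR_i(y)$. Up to null sets, Bayesian Nash equilibria are the profiles of regret zero.

*Compressed Policies:* A pure policy has *rank $r$* if it has the form $f(Ly)$, with $L$ an $r\times n$ matrix and $f$ Borel. It has *adaptive rank $r$* if each row of $L$ may be a Borel function of the earlier measurements. Neither symmetry nor monotonicity is required. Throughout, $1\le r\le n$.

**Definition 1.** We consider the infimum of the regret in three models. All dependence on coins is jointly measurable, and coins are independent of the observations.

- $\varepsilon_{\rm det}(r)$: each agent uses a pure policy of rank $r$.
- $\varepsilon_{\rm pub}(r)$: a commonly observed coin $\omega$ selects a profile $p^\omega$ of such policies. The regret is $\max_i\operatorname{ess\,sup}_yE_\omega R_i^\omega(y)$.
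- $\varepsilon_{\rm priv}(r)$: each agent privately and independently draws a pure policy of rank $r$. The regret is that of the resulting mixed profile.

**Remark.** Regret is a worst case over observations, as is the equilibrium condition in [5]. Like the nonexistence proof there, our lower bounds use observations with widely dispersed messages. We make no claim about regret averaged over observations.

## III. Main Results

### A. Deterministic Policies

**Theorem 1.** *For all $n,r,\sigma,\tau$,*
$$\varepsilon_{\rm det}(r)=\frac{n-r}{2}.$$
*The lower bound also holds for adaptive rank $r$. It is attained by coordinatewise nonincreasing policies that use only the posterior mean and $r-1$ coordinates of the observation.*

Theorem 1 of [5] excludes equilibria within one family of rank-one profiles. Here every rank below $n$ is excluded, and each discarded dimension costs exactly $1/2$.

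### B. Randomized Policies

**Theorem 2.** *For all $n,r,\sigma,\tau$,*
$$\frac{n}{300\sqrt r}-\sqrt n\ \le\ \varepsilon_{\rm pub}(r)\ \le\ \frac{3n}{\sqrt r}.$$
*The lower bound also holds for adaptive rank $r$.*

One might expect independent sampling to work equally well. The next theorem shows when it does.

**Theorem 3.** *Let $r_*=\min\{n,\,1+n^3/\tau^2\}$. There are constants $c,C>0$, depending only on $\tau/\sigma$, such that for nonadaptive measurements:*

1. *$\varepsilon_{\rm priv}(r)\ge cn$ whenever $r\le c\,r_*$;*
2. *$\varepsilon_{\rm priv}(r)\le Cn\sqrt{r_*/r}+C\sqrt{n\log n}$ for every $r$.*

Also $\varepsilon_{\rm priv}(n)=0$ by Theorem 1. Hence, for fixed $\tau/\sigma$ and fixed $0<\epsilon<c$, the least rank achieving regret $\epsilon n$ with private coins is $\Theta(r_*)$, uniformly in $\tau$.

## IV. Proofs

Write $e_i=m_i(W_i)$ and $D_i=W_i-e_i\mathbf 1$. Define a matrix $A_i$ with nonnegative entries by
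$$(A_iy)(i)=y(i),\qquad (A_iy)(j)=\rho y(j)+(1-\rho)m_i(y)\quad(j\ne i).$$
Direct substitution gives, for $k\neq i$,
$$\sum_j(A_iy)(j)=n\,m_i(y),\qquad m_k(A_iy)=(1-\kappa\rho)m_i(y)+\kappa\rho\,y(k).\tag{1}$$
The next two lemmas are proved in the Appendix.

**Lemma 4.** *Let $k\ne i$. Given $y_i=y$, we have $y_k=A_iy+\Gamma_{ik}$, where $\Gamma_{ik}$ is a nondegenerate centered Gaussian vector whose law does not depend on $y$. Its coordinates have variance at most $2\tau^2$, and*
$$s_1^2:=\operatorname{Var}m_k(\Gamma_{ik})\ge\rho^2\tau^2/(2n).$$
*If $y=m\mathbf 1+w$ with $m_i(w)=0$, this conditional law of $y_k$ is also the law of $(m+e_k-e_i)\mathbf 1+D_k$ given $D_i=w$.*

In particular, $\Delta_i$ is continuous for every profile.

**Lemma 5.** *The variables $e_i$ and $D_i$ are independent. For $k\ne i$, the variance $s^2=\operatorname{Var}(e_k-e_i)$ satisfies $(1-\rho)\operatorname{Var}e_i\le s^2\le2\tau^2/n$. Let $e$, distributed as $e_i$, and $U\sim\mathcal N(0,s^2)$ be independent of each other and of all the noises. For $n\ge3$:*

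*(a) the laws of $(e_k-e_i,D_i,D_k)$ and $(U,D_i,D_k)$ are within $n^{-1/2}$ in total variation;*

*(b) with $\gamma=(1-\rho)/(3-\rho)$, every $f=f(e+U,D_k)$ with values in $[0,1]$ satisfies $\|E[f\mid e,D_i]\|_2^2\le(Ef)^{1+\gamma}$.*

An extreme message almost reveals its sender's action.

**Lemma 6.** *Suppose that the regret is finite, and let $\delta>0$. There is an $M$ such that, for $k\ne i$ and $|m_i(y)|\le2n$, we have $P_{ik}(y)\le\delta$ if $y(k)\ge M$, and $P_{ik}(y)\ge1-\delta$ if $y(k)\le-M$. With a public coin, this holds for $E_\omega P^\omega_{ik}$.*

*Proof.* Since $1\le\Delta_k+m_k\le n$, both $p_k(m_k-n)$ and $(1-p_k)(1-m_k)$ are bounded above by the regret almost everywhere. The same holds after averaging over a public coin. Given $y_i=y$, the variable $m_k(y_k)$ is Gaussian with fixed variance and with the mean in (1). Let $y(k)\to\pm\infty$. ∎

We also use two standard facts. First, if $\Sigma\preceq\Sigma'\preceq(1+h)\Sigma$ are positive definite $r\times r$ matrices, then
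$$d_{\rm TV}\big(\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma)\big)\le h\sqrt r/2.\tag{2}$$
Indeed, the relative entropy is at most $rh^2/4$, and Pinsker's inequality applies. Second, let $d_K$ be the uniform distance between a distribution function and the empirical distribution function of $r-1\ge1$ independent samples. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [13] gives
$$P(d_K\ge x)\le2\exp(-2(r-1)x^2)\le 2\exp(-rx^2),\qquad Ed_K\le\sqrt{\pi/r}.\tag{3}$$

### A. Proof of Theorem 1

For the lower bound, we find two observations with the same measurements that predict opposite actions for $n-r$ agents. For the upper bound, everyone tracks the same $r-1$ agents and pools the rest.

*Lower bound.* Let the regret be $\varepsilon<\infty$, and fix an agent $i$. By Gram–Schmidt, we may assume that each of her measurement vectors is a unit vector orthogonal to the earlier ones. Apply her policy to $Y\sim\mathcal N(0,I_n)$. The outcomes are independent standard Gaussians. Given the outcomes, $Y$ is a nondegenerate Gaussian on an affine subspace $\mathcal A(Y)$ of dimension $n-r$, on which her action is constant.

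For almost every $Y$, we have $R_i\le\varepsilon$ almost everywhere on $\mathcal A(Y)$. By continuity, either $\Delta_i\ge-\varepsilon$ on all of $\mathcal A(Y)$, or $\Delta_i\le\varepsilon$ on all of it. Since $\Delta_i+m_i$ is bounded, $m_i$ is constant on $\mathcal A(Y)$.

The numbers $m_i(y)$ and $y(k)$, $k\ne i$, form a linear coordinate system. With $\delta$ small and $M$ as in Lemma 6, we may therefore choose such a $Y$ with
$$\big|m_i(Y)-1-\tfrac{n-r}2\big|<\delta,\qquad Y(k)>M\quad(k\ne i).$$
Some $n-r$ of the coordinates $y(k)$, $k\neq i$, parametrize $\mathcal A(Y)$. Choose $y'\in\mathcal A(Y)$ with all of these below $-M$. Then
$$\Delta_i(Y)\le-\tfrac{n-r}2+n\delta,\qquad\Delta_i(y')\ge\tfrac{n-r}2-n\delta.$$
Letting $\delta\to0$ gives $\varepsilon\ge(n-r)/2$.

*A general construction.* Fix $S\subsetneq[n]$. Let $T=[n]\setminus S$ and $\pi_i(y)=(y_S,m_i(y))$. Let $\mathcal C$ be the class of pure profiles $p_i=\psi_i\circ\pi_i$ that are nonincreasing in $y$ and have a common $\psi_k=\psi$ for $k\in T$.

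Take $p\in\mathcal C$. For $k\in S\setminus\{i\}$, Lemma 4 and (1) show that $P_{ik}$ is nonincreasing and depends only on $\pi_i(y)$. For $k\in T\setminus\{i\}$, we have $P_{ik}(y)=Q_i(y,y(k))$, where
$$Q_i(y,t)=E\,\psi\Big(\big((A_iy)_S,\ (1-\kappa\rho)m_i(y)+\kappa\rho t\big)+\pi_k(\Gamma_{ik})\Big).$$
By symmetry, $Q_i$ does not depend on $k$. It depends on $y$ only through $\pi_i(y)$.

Moreover, $Q_i$ is nonincreasing in $(y,t)$. To see this, note that $\psi(z,\mu)$ does not increase when $z$ grows by $z'\ge0$ and $\mu$ grows by at least $b\sum_jz'(j)$. An increment $y'\ge0$ produces $z'=(A_iy')_S\geq 0$, and (1) gives
$$b\sum_jz'(j)\le(1-\kappa)m_i(y')\le(1-\kappa\rho)m_i(y').$$

Thus $\pi_i(y)$ determines every term of $\Delta_i(y)$ except
$$X_i(y)=\sum_{k\in T\setminus\{i\}}Q_i(y,y(k)).$$
Replace this term by an estimate
$$\widehat X_i(y)=c_i+\sum_jc_{ij}Q_i(y,t_{ij}(y)),\qquad c_{ij}\ge0.\tag{4}$$
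Here each $t_{ij}$ is linear, nondecreasing in $y$, and determined by $\pi_i(y)$. All $i\in T$ use the same formula in terms of $\pi_i$. Denote the resulting gain by $\widehat\Delta_i$.

The update $p_i\leftarrow1\{\widehat\Delta_i\ge0\}$ preserves $\mathcal C$ and is monotone in $p$. Starting from $p\equiv1$, its iterates decrease to a profile in $\mathcal C$. By dominated convergence, the estimated gains decrease to those of the limit. The limit is therefore a fixed point, and it satisfies
$$R_i(y)\le|\widehat X_i(y)-X_i(y)|.\tag{5}$$

*Upper bound.* Take $|S|=r-1$, so that $|T|=n-r+1$. For $i\in T$, we have $X_i\in[0,n-r]$, and we set $\widehat X_i=(n-r)/2$.

For $i\in S$, the average $\bar y_T$ of the coordinates in $T$ is determined by $\pi_i(y)$. One of these coordinates is at least $\bar y_T$, and one is at most $\bar y_T$. Since $Q_i(y,\cdot)$ is monotone with values in $[0,1]$,
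$$Q_i(y,\bar y_T)\le X_i(y)\le Q_i(y,\bar y_T)+n-r.$$
Set $\widehat X_i=Q_i(y,\bar y_T)+(n-r)/2$. By (5), the regret is at most $(n-r)/2$. ∎

### B. Proof of Theorem 2

The upper bound chooses the tracked set at random. The lower bound hides a change in participation inside a small change of variance. The cases $r=1$ and $r=n$ of the upper bound follow from Theorem 1.

*Upper bound.* Let $2\le r<n$. Publicly draw independent uniform indices $j_1,\dots,j_{r-1}\in[n]$, and let $S$ be the set of their values. Use
$$\widehat X_i(y)=\frac n{r-1}\sum_{l}Q_i(y,y(j_l))-\sum_{j\in S}Q_i(y,y(j)).$$
After collecting terms the coefficients are nonnegative, so this has the form (4).

Fix $y$, and let $d_K$ compare the sampled coordinates with all $n$ coordinates. For *every* monotone function with values in $[0,1]$, the two averages differ by at most $d_K$. This applies to $Q_i(y,\cdot)$ even though it depends on the sample. Hence $|\widehat X_i-X_i|\le1+nd_K$. By (3) and (5), the regret is at most $1+n\sqrt{\pi/r}\le3n/\sqrt r$.

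*Lower bound.* We may assume that $r<n$ and that the regret $\varepsilon$ is finite. Fix $i$ and put $h=r^{-1/2}$. Under hypothesis $j\in\{0,1\}$, draw $(u_k)_{k\ne i}\sim\mathcal N(\mathbf 1,(1+jh)I)$. Let $N$ count the positive coordinates of $u$. With $\Phi$ the standard normal distribution function,
$$2G:=E_0N-E_1N=(n-1)\big(\Phi(1)-\Phi((1+h)^{-1/2})\big)\ge(n-1)\Phi'(1)\frac h4\ge0.03\,nh.$$

Independently draw $m$ uniformly from the unit interval centered at $1+(E_0N+E_1N)/2$. Define $y$ by $m_i(y)=m$ and $y(k)=-Mu_k$ for $k\neq i$. This vector has a density. By Lemma 6, $\Delta_i^\omega(y)$ converges in $L^1$ to $1+N-m$ as $M\to\infty$. The limit has mean $G$ or $-G$ under the two hypotheses, and standard deviation at most $\sqrt n/2$.

Given $m$ and $\omega$, orthonormalization makes the action a function of $r$ independent $\mathcal N(0,1+jh)$ outcomes. By (2), $P_0(\alpha_i=0)+P_1(\alpha_i=1)\ge1/2$. Therefore, as $M\to\infty$,
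$$2\varepsilon\ge E_0[(1-\alpha_i)\Delta_i^\omega]-E_1[\alpha_i\Delta_i^\omega]\ge G/2-\sqrt n-o(1).$$
Since $G/4\ge n/(300\sqrt r)$, the bound follows. ∎

### C. Proof of Theorem 3: The Lower Bound

We give most agents extreme signals, so that their actions are predictable, and study the small group that remains. Near-unanimity within this group is self-correcting. We then construct a Gaussian distribution of extreme signals on which the group's average behavior is almost constant. Slowly increasing its variance removes a constant fraction of the participation. Each step is almost invisible to the group, and self-correction prevents the errors from accumulating. The group ends up taking the risky action when it is clearly unprofitable.

Fix $\eta\in(0,1/100)$, depending only on $\rho$, with
$$400(3\eta)^{1+\gamma}\le\eta/10.\tag{6}$$
Let $g=\lceil n/100\rceil$, $d=n-g-1$ and $T=\{d+2,\dots,n\}$, so that $|T|=g$. Suppose that $r\le cr_*$ and that a private-coin profile has regret at most $\eta g/100$. It suffices to reach a contradiction when $c$ is small in terms of $\rho$.

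For $c\le1/2$, the inequalities $1\le r\le cr_*$ and Lemma 5 give
$$n\ge1/c,\qquad r\le cn,\qquad s^2r\le4cn^2.\tag{7}$$
In this subsection, $o(1)$ denotes a quantity bounded by a function of $(\rho,c)$ that tends to zero with $c$. For example, $|e|,|U|\le g/50$ with probability $1-o(1)$.

For $u\in\mathbb R^d$, put
$$\iota u=\Big(-u_1,\dots,-u_d,\ \sum_ju_j,\ 0,\dots,0\Big),\qquad N(u)=\#\{j:u_j>0\}.$$
For $i\in T$, we have $m_i(\iota u)=0$ and $A_i\iota u=\rho\,\iota u$. Let $i,k\in T$ be distinct and let $m_i(w)=0$. By Lemma 4, given $y_i=m\mathbf 1+\iota(u/\rho)+w$,
$$y_k\ \text{ has the law of }\ (m+e_k-e_i)\mathbf 1+\iota u+D_k\ \text{ given }D_i=w.\tag{8}$$

Choose $K_0$ with $P(\|D_i\|_\infty>K_0)\le1/n$. By Lemma 6 with $\delta=1/n$, there is an $M_0$ with the following property. If $i\in T$ and $y=m\mathbf 1+\iota u+w$, where $m_i(w)=0$, $|m|\le2n$, $\|w\|_\infty\le K_0$ and $\min_j|u_j|\ge M_0$, then
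$$0\le\Delta_i(y)-\Big(N(u)-m+\sum_{k\in T\setminus\{i\}}P_{ik}(y)\Big)\le3.\tag{9}$$
Let $\ell_0=\lceil100n/s\rceil$, and call $u$ *extreme* if $\min_j|u_j|\ge\rho^{-\ell_0}M_0$. Define the group's probability of the safe action, and a smoothed version of it, by
$$q(u,t)=\frac1g\sum_{k\in T}E\big[1-p_k(t\mathbf 1+\iota u+W_k)\big],\qquad\tilde q(u,t)=E\,q(u,t+U).$$

**Lemma 7.** *Let $u$ be extreme and $t\in[0,n]$.*

*(a) If $t\le N(u)-g$, then $q(u,t)\le\eta/4$.*

*(b) If $t\ge N(u)+3g/4$, then $q(u,t)\ge1/2$ and $\tilde q(u,t)\ge1/2$.*

*(c) If $\tilde q(u,t)\le3\eta$, then $q(u/\rho,t)\le\eta/4$.*

*Proof.* (a) By (9), each $k\in T$ has $\Delta_k\ge g/2$ with probability $1-o(1)$. On this event the regret bound forces $1-p_k\le\eta/50$.

(b) For $v\in\mathbb R^d$ and $x\in\mathbb R$, let
$$\mathcal B_k(v,x)=\{w\in\ker m_k:\ \Delta_k(m\mathbf 1+\iota v+w)>-g/50\text{ for some }m\ge x\}.$$
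This set is relatively open. Call $(v,x)$ *calm* if $P(D_k\in\mathcal B_k(v,x))\le\eta$ for all $k\in T$. Calmness is preserved when $x$ increases, and $(v,2n)$ is always calm.

Suppose that $(v,x)$ is calm, $\min_j|v_j|\ge M_0$ and $N(v)+0.7g\le x\le2n$. We claim that $(v/\rho,x-s/50)$ is calm. Fix $i\in T$, and let $y=m\mathbf 1+\iota(v/\rho)+D_i$ with $m\ge x-s/50$. By (8) and the regret bound, for $k\in T\setminus\{i\}$,
$$P_{ik}(y)\le P(e_k-e_i<s/50\mid D_i)+P(D_k\in\mathcal B_k(v,x)\mid D_i)+\eta/2.$$
The right side does not depend on $m$. Sum over $k$ and divide by $g$.

- By Lemma 5(a), each first term is within $o(1)$ in $L^1$ of $\Phi(1/50)<0.51$. The first terms thus contribute at most $0.52$ with probability $1-o(1)$.
- By Lemma 5(b), the contribution of the second terms has second moment at most $\eta^{1+\gamma}$. By (6), it exceeds $0.05$ with probability at most $\eta/10$.

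Outside an event of probability $\eta/10+o(1)\le\eta$, (9) therefore gives
$$\Delta_i(y)\le N(v)-m+0.6g+3\le-g/50$$
for all $m\in[x-s/50,2n]$. For $m>2n$ we have $\Delta_i\le-n$ anyway. This proves the claim.

Start from $(\rho^{\ell_0}u,2n)$ and apply the claim $\ell_0$ times, each time replacing $x$ by $\max\{x-s/50,\,N(u)+0.7g\}$. We find that $(u,N(u)+0.7g)$ is calm. Both $t+e_k$ and $t+U+e_k$ exceed $N(u)+0.7g$ with probability $1-o(1)$. Hence $q(u,t)$ and $\tilde q(u,t)$ are at least $1-3\eta/2-o(1)$.

(c) By (b), $t<N(u)+3g/4$. Fix $i\in T$, and put
$$y=(t+e)\mathbf 1+\iota(u/\rho)+D_i,\qquad f_k=1-p_k\big((t+e+U)\mathbf 1+\iota u+D_k\big).$$
By (8) and Lemma 5(a), $1-P_{ik}(y)$ is within $o(1)$ in $L^1$ of $E[f_k\mid e,D_i]$. Also $g^{-1}\sum_{k\in T}Ef_k=\tilde q(u,t)\le3\eta$. Lemma 5(b) and concavity give
$$\Big\|\frac1g\sum_{k\in T\setminus\{i\}}E[f_k\mid e,D_i]\Big\|_2\le\frac1g\sum_{k\in T}(Ef_k)^{(1+\gamma)/2}\le(3\eta)^{(1+\gamma)/2}.$$
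By (6), outside an event of probability $\eta/10+o(1)$ we have $\sum_{k\in T\setminus\{i\}}(1-P_{ik}(y))\le g/10$, $|e|\le g/50$ and $\|D_i\|_\infty\le K_0$. Then (9) gives
$$\Delta_i(y)\ge-\tfrac34g-\tfrac1{50}g+(g-1)-\tfrac1{10}g\ge g/10,$$
and so $1-p_i(y)\le\eta/10$. Since $e\mathbf 1+D_i$ has the law of $W_i$, averaging yields $q(u/\rho,t)\le\eta/5+o(1)$. ∎

So far the rank has played no role. The next lemma uses it to find inputs whose fluctuations barely affect the group.

**Lemma 8.** *Let $\lambda\ge1$. For every sufficiently large $B$ there is a positive definite $d\times d$ matrix $\Sigma$, with at most $3\lambda r$ diagonal entries below $\sqrt B$, such that $X\sim\mathcal N(0,\Sigma)$ satisfies*
$$\operatorname{Var}q(z+\beta X,t)\le\frac1{4\lambda}\qquad\text{for all }z\in\mathbb R^d,\ t\in\mathbb R,\ 0<\beta\le1.$$
*The same bound holds for $\tilde q$.*

*Proof.* Draw $k$ uniformly from $T$ and draw her policy $f(Ly)$. After completing the rows of $L$ and changing their basis, we may assume that $LW_k\sim\mathcal N(0,I_r)$. The random matrix $H=L\iota$ then satisfies $\|H\|^2\le C_0:=\|\iota\|^2/\sigma^2$, and
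$$q(u,t)=E\,F_t(Hu+Z'),\tag{10}$$
where $F_t$ is a random function with values in $\{0,1\}$, and $Z'\sim\mathcal N(0,I_r)$ is independent of $(H,F_t)$.

Choose $\Sigma$ to minimize
$$\lambda\,E\log\det(I+H\Sigma H^{\mathsf T})-\log\det\Sigma\qquad\text{over }0\prec\Sigma\preceq BI.$$
The objective is continuous and tends to infinity as $\det\Sigma\to0$, so a minimizer exists. Suppose that $l$ of its diagonal entries are below $\sqrt B$. Hadamard's inequality and comparison with $BI$ give
$$(d-l/2)\log B\ge\log\det\Sigma\ge d\log B-\lambda r\log(1+C_0B).$$
Thus $l\le3\lambda r$ for large $B$.

Put
$$K_\beta=I-\big(I+\beta^2\Sigma^{1/2}H^{\mathsf T}H\Sigma^{1/2}\big)^{-1},$$
so that $0\preceq K_\beta\preceq K_1\preceq I$. For a unit vector $w$ and small $x>0$, the matrix $\Sigma^{1/2}(I-xww^{\mathsf T})\Sigma^{1/2}$ is feasible. The derivative of the objective at $x=0$ is $1-\lambda E[w^{\mathsf T}K_1w]$, and it must be nonnegative. Hence $EK_\beta\preceq\lambda^{-1}I$.

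Write $X=\Sigma^{1/2}Z$. Let $\phi(Z)$ be $q(z+\beta X,t)$ minus its mean, and let $V=E\phi^2$. Let $\phi_j$ be the Hermite coefficient tensors of $\phi$, normalized so that $V=\sum_{j\ge1}\|\phi_j\|^2$. For fixed $H$, put $O=\beta HX+Z'$. Two copies of $Z$ that are conditionally independent given $O$ have cross-covariance $K_\beta$. Therefore
$$\|E[\phi\mid O]\|_2^2=\sum_{j\ge1}\langle\phi_j,K_\beta^{\otimes j}\phi_j\rangle\le\sum_{j\ge1}\langle\phi_j,(K_\beta\otimes I^{\otimes(j-1)})\phi_j\rangle.$$
The average of the right side over $H$ is at most $V/\lambda$. By (10) and Cauchy–Schwarz,
$$V=E\big[\phi(Z)\big(F_t(Hz+O)-\tfrac12\big)\big]\le\tfrac12\sqrt{V/\lambda}.$$
So $V\le1/(4\lambda)$. The bound for $\tilde q$ follows from convexity of the variance. ∎

We now complete the proof. Set
$$\lambda=2\eta^{-3},\qquad h=\frac\eta{\sqrt r},\qquad J=\Big\lceil\frac{\log(1000/\eta)}{\log(1+h)}\Big\rceil.$$
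Take $X$ from Lemma 8 and let $z_j=\max\{\sqrt{\Sigma_{jj}},B^{1/4}\}$. For $0\le\ell\le J$, define
$$u^\ell=\rho^{J-\ell}\big(z+(1+h)^{(\ell-J)/2}X\big),\qquad I_\ell=\{t:|t-0.95d|\le(J-\ell)s/\sqrt\eta\}.$$
Since $J=O_\eta(\sqrt r)$, (7) gives $I_0\subset[0.94d,0.96d]$ for small $c$. Also $g\le d/50$.

A Gaussian of mean $\mu>M$ has density at most $1/(\mu-M)$ on $[-M,M]$, whatever its variance. Hence, for large $B$, each of the vectors $u^\ell$ and $\rho u^{\ell+1}$ is extreme with probability at least $1-\eta/10$. We prove by induction that
$$E\,q(u^\ell,t)\le\eta/2\qquad(t\in I_\ell).\tag{11}$$

For $\ell=0$, Chebyshev's inequality shows that each coordinate is nonpositive with probability at most $\eta/1000$. Thus $N(u^0)\ge0.99d$ with probability at least $1-\eta/10$. Lemma 7(a) bounds the left side of (11) by $\eta/4+\eta/10+\eta/10$.

Assume (11) for $\ell<J$, and put $u=\rho u^{\ell+1}$. This vector has the same mean as $u^\ell$ and $1+h$ times its covariance. By (2) and (10),
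$$E\,q(u,t)\le\eta/2+h\sqrt r/2=\eta\qquad(t\in I_\ell).$$
Since $P(|U|>s/\sqrt\eta)\le\eta$, we get $E\tilde q(u,t)\le2\eta$ for $t\in I_{\ell+1}$. Lemma 8 then gives
$$P\big(\tilde q(u,t)>3\eta\big)\le\frac1{4\lambda\eta^2}=\frac\eta8.$$
By Lemma 7(c), $Eq(u^{\ell+1},t)\le\eta/4+\eta/8+\eta/10\le\eta/2$. This proves (11).

Finally, $u^J=z+X$, so $EN(u^J)\le\Phi(1)d+3\lambda r\le0.85d$ for small $c$. Hence $N(u^J)\le0.9d$ with probability at least $1/18$. Lemma 7(b) gives
$$E\,q(u^J,0.95d)\ge\tfrac12\big(\tfrac1{18}-\tfrac\eta{10}\big)>\eta/2,$$
contradicting (11). ∎

### D. Proof of Theorem 3: The Upper Bound

Each agent computes a threshold from a private sample of her signals. We first construct a threshold rule that is stable under sampling. By Theorem 1, we may assume that $r\ge2$ and $r_*=1+n^3/\tau^2$.

For a probability measure $\nu$ on $\mathbb R$, let $\nu^\rho$ be its image under $t\mapsto\rho t$, and put
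$$\Psi_\nu(x)=n\int\Phi\big((x-t)/s_1\big)\,\nu(dt).$$

**Lemma 9.** *There is a functional $\mathcal G$ with values in $[0,n]$ such that*
$$\mathcal G(\nu)=\Psi_\nu\big(\mathcal G(\nu^\rho)-\mathcal G(\nu)\big).$$
*If $a,\delta\ge0$ and $\nu'(-\infty,x]\le\nu(-\infty,x+a]+\delta$ for all $x$, then*
$$\mathcal G(\nu')\le\mathcal G(\nu)+n\delta+a/(1-\rho).$$

*Proof.* Let $\mathcal G_0\equiv n$. Let $\mathcal G_{l+1}(\nu)$ be the unique solution of $x=\Psi_\nu(\mathcal G_l(\nu^\rho)-x)$, which lies in $[0,n]$. The functionals decrease, and their limit satisfies the equation.

We prove the inequality for $\mathcal G_l$ by induction. The hypothesis implies $\Psi_{\nu'}(x)\le\Psi_\nu(x+a)+n\delta$, and it holds for the scaled measures with $\rho a$ in place of $a$. Let $x=\mathcal G_{l+1}(\nu)$ and $x'=\mathcal G_{l+1}(\nu')$. If $x'>x+n\delta+a/(1-\rho)$, the induction hypothesis gives
$$\mathcal G_l((\nu')^{\rho})-x'+a\le\mathcal G_l(\nu^\rho)-x.$$
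Hence $x'\le x+n\delta$, a contradiction. ∎

Let $\nu_i(y)$ be the empirical measure of the $n$ numbers $\kappa\rho(y(j)-m_i(y))$. Agent $i$ privately samples $r-1$ indices with replacement and forms the corresponding empirical measure $\hat\nu_i$. She takes the risky action exactly when $m_i(y)\le\mathcal G(\hat\nu_i)$. This policy has rank $r$, and Lemma 9 gives
$$|\mathcal G(\hat\nu_i)-\mathcal G(\nu_i(y))|\le nd_K.\tag{12}$$

Fix $i$ and $y$, and put $m=m_i(y)$. If $m\notin[0,n]$, her action is optimal, so assume $m\in[0,n]$. Write
$$t_j=\kappa\rho(y(j)-m),\qquad \nu=\nu_i(y),\qquad \vartheta=\mathcal G(\nu^\rho).$$
Given $y_i=y$, for $k\ne i$ the variable $m'=m_k(y_k)$ has law $\mathcal N(m+t_k,s_1^2)$. We compare agent $k$'s action with $1\{m'\le\vartheta\}$. They agree when $m'\notin[0,n]$.

For $j\ne i$, the $j$th atom of $\nu_k(y_k)$ is $\rho t_j+\kappa\rho(\Gamma_{ik}(j)+m-m')$. By Lemma 4, $\|\Gamma_{ik}\|_\infty\le3\tau\sqrt{\log n}$ except with probability $2/n$. When this bound holds and $m'\in[0,n]$, apply Lemma 9 in both directions with $\delta=1/n$. Since $\kappa\rho/(1-\rho)=b\le1/n$, it gives
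$$|\mathcal G(\nu_k(y_k))-\vartheta|\le\Xi:=2+3\tau\sqrt{\log n}/n.$$
A disagreement then requires $|m'-\vartheta|\le\Xi+nd_K$, where $d_K$ is agent $k$'s sampling error. Apply (3) conditionally on $y_k$, and integrate against the density of $m'$, which is at most $1/(2s_1)$. This yields
$$\Big|P_{ik}(y)-\Phi\Big(\frac{\vartheta-m-t_k}{s_1}\Big)\Big|\le\frac2n+\frac{\Xi+n\sqrt{\pi/r}}{s_1}.$$
Thus the function $\Lambda(x)=\Psi_\nu(\vartheta-x)-x$ satisfies
$$|\Delta_i(y)-\Lambda(m)|\le3+\frac n{s_1}\big(\Xi+n\sqrt{\pi/r}\big).$$

This function is decreasing, is $(1+n/s_1)$-Lipschitz, and vanishes at $\mathcal G(\nu)$. Agent $i$ acts against the sign of $\Lambda(m)$ only if $m$ lies between $\mathcal G(\nu)$ and $\mathcal G(\hat\nu_i)$. By (3) and (12),
$$R_i(y)\le|\Delta_i(y)-\Lambda(m)|+\Big(1+\frac n{s_1}\Big)n\sqrt{\pi/r}.$$
Since $s_1\ge\rho\tau/\sqrt{2n}$, we obtain
$$R_i(y)=O_\rho\Big(\frac n{\sqrt r}\Big(1+\frac{n^{3/2}}\tau\Big)+\sqrt{n\log n}\Big),$$
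which is the required bound. ∎

## V. Examples

Policies based on the posterior mean have regret at least $(n-1)/2$. Policies based on the private signal and the sum of the messages have regret at least $(n-2)/2$. For $n\ge3$, no condition on the positive noise variances can make the latter an equilibrium, which rules out the possibility raised in Section V of [5].

Suppose that $n=10^6$ and that regret $n/10$ is acceptable. Deterministic policies need exactly $800{,}000$ measurements. With a public coin, $900$ suffice.

For fixed $\tau/\sigma$ and a small fixed $\epsilon$, the least rank achieving regret $\epsilon n$ has the following order.

| | $\tau\le n$ | $n\le\tau\le n^{3/2}$ | $\tau\ge n^{3/2}$ |
|---|---|---|---|
| Deterministic | $n$ | $n$ | $n$ |
| Private coins | $n$ | $n^3/\tau^2$ | $1$ |
| Public coin | $1$ | $1$ | $1$ |

## VI. Conclusion

In the Gaussian model of [5], one linear statistic is sufficient for the fundamental, but equilibrium play requires all $n$. We found the exact worst-case regret of keeping fewer deterministically. A public coin removes most of this cost. For nonadaptive measurements and a fixed noise ratio, private coins save more than a constant factor only when $\tau$ grows faster than $n$. Our private-coin lower bound uses nonadaptivity in Lemma 8, and whether it extends to adaptive measurements remains open.

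## Appendix

*Proof of Lemma 4.* Given $y_i=y$ and $\theta$, the signal $\theta+\xi_j$ has mean $\rho y(j)+(1-\rho)\theta$ for $j\ne i$. Averaging over $\theta$ gives $E[y_k\mid y_i=y]=A_iy$.

Next, $y_i=(\theta+e_i)\mathbf 1+D_i$, and the substitution $\theta\mapsto\theta+e_i$ preserves the flat prior. Conditioning on $y_i=m\mathbf 1+w$ therefore conditions the noises on $D_i=w$ and sets $\theta=m-e_i$. This proves the last assertion. It also shows that the conditional law is Gaussian, with covariance independent of $y$.

The conditional variance of $y_k(j)$ is at most $\operatorname{Var}(W_k(j)-W_i(j))\le2\tau^2$. The coordinate $y_k(k)$ has positive conditional variance, and each other coordinate contains its own independent noise $\zeta_{jk}$. Hence $\Gamma_{ik}$ is nondegenerate, and $s_1^2\ge(n-1)b^2\tau^2\ge\rho^2\tau^2/(2n)$. ∎

*Proof of Lemma 5.* The variable $e_i$ has covariance $b(\sigma^2+\tau^2)$ with every coordinate of $W_i$. It is therefore independent of $D_i$, and its variance is $b\tau^2/(1-\rho)$. With the convention $\zeta_{jj}=0$,
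$$e_k-e_i=b\sum_j(\zeta_{jk}-\zeta_{ji})+\kappa(\xi_k-\xi_i).$$
Using $\kappa\sigma^2=b\tau^2$, we get $s^2=2b(1-b)\tau^2\in[b\tau^2,2\tau^2/n]$.

(a) The variable $e_k-e_i+b(\zeta_{ik}-\zeta_{ki})$ has covariance $-b\tau^2$ with every coordinate of $W_i$, and $b\tau^2$ with every coordinate of $W_k$. It is therefore independent of $(D_i,D_k)$. Consequently,
$$\operatorname{Var}E[e_k-e_i\mid D_i,D_k]\le2b^2\tau^2\le s^2/(n-1).$$
The mutual information between $e_k-e_i$ and $(D_i,D_k)$ is thus at most $\frac12\log\frac{n-1}{n-2}$. Pinsker's inequality gives (a).

(b) The pairs $(W_i(j),W_k(j))$ are independent across $j$, with correlations $\rho$ or $\sqrt\rho$. Hence the largest canonical correlation of $D_i$ and $D_k$ is at most $\sqrt\rho$. The independent pair $(e,e+U)$ has squared correlation at most $1/(2-\rho)$. Since $\rho\le1/(2-\rho)$, the largest canonical correlation of $(e,D_i)$ and $(e+U,D_k)$ is at most $\varrho=(2-\rho)^{-1/2}$.

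Nelson's inequality [14] states that $\|E[f(Y)\mid X]\|_2\le\|f(Y)\|_{1+\varrho^2}$ for jointly Gaussian vectors $X,Y$ whose canonical correlations are at most $\varrho$. Since $0\le f\le1$ and $2/(1+\varrho^2)=1+\gamma$, part (b) follows. ∎

## References

[1] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, 1993.

[2] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, Cambridge University Press, 2003.

[3] M. A. Dahleh, A. Tahbaz-Salehi, J. N. Tsitsiklis, and S. I. Zoumpoulis, "Coordination with local information," *Operations Research*, vol. 64, 2016.

[4] B. Touri and J. S. Shamma, "Global games with noisy sharing of information," in *Proc. IEEE Conference on Decision and Control*, 2014.

[5] H. Mahdavifar, A. Beirami, B. Touri, and J. S. Shamma, "Global games with noisy information sharing," arXiv:1510.08204.

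[6] S. Goldwasser, O. Grossman, S. Mohanty, and D. P. Woodruff, "Pseudo-deterministic streaming," arXiv:1911.11368.

[7] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" in *Proc. ACM Symposium on Theory of Computing*, 2013.

[8] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, vol. 134, 1998.

[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

[10] T. Van Zandt and X. Vives, "Monotone equilibria in Bayesian games of strategic complementarities," *Journal of Economic Theory*, vol. 134, 2007.

[11] D. Tang, V. Subramanian, and D. Teneketzis, "Information compression in dynamic games," arXiv:2407.12318.

[12] O. Rospuskova, O. Tamuz, and J. Zhang, "Local global games and network common learning," arXiv:2607.28821.

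[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[14] E. Nelson, "The free Markoff field," *Journal of Functional Analysis*, vol. 12, 1973.
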